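# The Query Cost of the Ratio 1 − 1/e for Submodular Problems under Mean–Deviation Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint on a sum of independent weights is commonly handled by requiring that the mean plus a multiple of the standard deviation stays within the budget. We determine the exponent of the number of value queries needed to maximize a monotone submodular function with the optimal ratio under this mean–deviation constraint. For arbitrary positive means and arbitrary variances, we give a randomized algorithm with expected ratio $1-1/e$, without an $\varepsilon$ loss, that uses $O(n^2\log^4 n)$ queries. Even for a deterministic knapsack, the best previous bound we know for this ratio is $O(n^4)$. Conversely, for every $\delta>0$ there is an $\varepsilon>0$ such that the ratio $1-1/e-\varepsilon$ requires $\Omega(n^{2-\delta})$ queries. The hard instances have variances on many scales and use numbers of up to $O(n)$ bits. If all means are equal, nearly linearly many queries suffice for every fixed $\varepsilon$. The hidden constants are large, so the results are theoretical.

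## 1 Introduction

Chance constraints limit the probability that a solution exceeds a budget when its weights are random. Submodular functions model objectives with diminishing returns, such as coverage and influence. Chen and Maehara [3] and Doerr et al. [4] studied their combination.

A standard approach replaces the chance constraint by the surrogate
$$E[W(S)]+\kappa\sqrt{Var[W(S)]}\le B .$$
With a suitable $\kappa$, it is exact for normal weights and safe for all other distributions. For linear objectives, such mean–deviation problems are well studied [7, 11].

Yan et al. [13] considered weights with equal means and variable uncertainties. They analyzed a generalized greedy algorithm (GGA) and a variant (GGMA) of Greedy+Max [14]. They stated ratios of $(1/2-o(1))(1-1/e)$ and $1/2-o(1)$ against the deterministic optimum, and left variable means as future work. The underlying question is whether algorithms as cheap as greedy can do as well under variable uncertainties as they do for a knapsack.

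For a knapsack, the best ratio attainable with polynomially many queries is $1-1/e$ [10]. Sviridenko [12] attained it with $O(n^5)$ queries by guessing three elements. Feldman et al. [6] and Kulik et al. [8] reduced this to two guesses and $O(n^4)$ queries. Ene and Nguyen [5] obtained $1-1/e-\varepsilon$ with nearly linearly many queries for fixed $\varepsilon$.

This paper gives the following results. All ratios refer to the best set that satisfies the surrogate.

* For variable means and variances, $O(n^2\log^4 n)$ queries give expected ratio $1-1/e$ (Theorem 7). This includes the knapsack problem.
* The exponent $2$ is optimal for every $\kappa>0$. For each integer $r\ge3$, the ratio $1-1/e-1/(500r^2)$ needs $\Omega(n^{2-1/(r-1)})$ queries, on instances whose numbers have up to $O(n)$ bits (Theorem 4). So the theorem of Ene and Nguyen does not extend to this constraint.
* For equal means, nearly linearly many queries give $1-1/e-\varepsilon$ for fixed $\varepsilon$ (Theorem 3). The GGA and the GGMA have no constant ratio independent of the violation probability, even in this case (Theorem 2).

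We build on several known ideas: linearizing a mean–deviation function [11], decreasing thresholds [1], sampling [9], continuous greedy [2], and choosing the cheapest element with a guessed marginal value [5]. The lower bound uses hidden sets in the style of Nemhauser and Wolsey [10].

The main new step is to show that one guessed element pays both for the unused budget and for an inexact linearization. The lower bound then shows that essentially the cost of this guess is unavoidable.

Sections 2–3 describe the problem and the algorithms. Section 4 treats equal means, and Section 5 proves the lower bound. Sections 6–8 prove the upper bound, and Section 9 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Definition

Let $V$ have $n\ge2$ elements, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone, submodular and given by a value oracle. We may assume $f(\emptyset)=0$. We write $f(u)=f(\{u\})$ and $f(u\mid S)=f(S+u)-f(S)$. For a vector $c$ we write $c(S)=\sum_{u\in S}c(u)$.

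The weights are independent, and element $u$ has mean $a_u>0$ and variance $\sigma_u^2$. The chance constraint on the total weight is $Pr[W(S)>B]\le\alpha$. Arithmetic on real numbers is exact.

### 2.2 Surrogate of the Chance Constraint

For $\kappa\ge0$, put $\nu_u=\kappa^2\sigma_u^2$ and
$$\Gamma(S)=a(S)+\sqrt{\nu(S)} .$$
We call $S$ *feasible* if $\Gamma(S)\le B$. For $\kappa=\sqrt{(1-\alpha)/\alpha}$, feasibility implies the chance constraint by the one-sided Chebyshev inequality. For normal weights, $\alpha<1/2$ and $\kappa=\Phi^{-1}(1-\alpha)$, the two are equivalent. The case $\kappa=0$ is a knapsack.

We discard infeasible singletons and put $f_{\max}=\max_u f(u)$, which we may assume is positive. Let $O$ be an optimal feasible set. In Sections 6–8 we scale $f$ so that $f(O)=1$ and call $h=1-f(S)$ the *residual* of $S$. Then $1/n\le f_{\max}\le1$.

Tangents of the square root give knapsacks inside the feasible region. Let $|I|\le1$, $b=B-\Gamma(I)>0$ and $y=\sqrt{\nu(I)}$. For $x\in(0,b]$ and $u\notin I$, define
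$$c_x(u)=\frac1{b_x}\Big(a_u+\frac{\nu_u}{2(y+x)}\Big),\qquad b_x=b-\frac{x^2}{2(y+x)} .$$
For $\eta,\eta_0\in(0,1)$, let $\mathcal C(I,\eta,\eta_0)$ consist of the $c_x$ with $x=b(1+\eta)^{-i}\ge\eta_0b$ for an integer $i\ge0$.

**Lemma 1.** *Let $T\subseteq V\setminus I$.*

1. *If $c_x(T)\le1$ for some $x$, then $I\cup T$ is feasible.*
2. *If $I\cup T$ is feasible, there is a cost function $c^*$, independent of $\eta$, with $c^*(T)\le1+\eta_0$. For every $\eta$, some $c\in\mathcal C(I,\eta,\eta_0)$ is within a factor $1+\eta$ of $c^*$ on every element.*

We use one published algorithm as a subroutine.

**Theorem 1 (Ene and Nguyen [5]).** *For fixed $\varepsilon>0$, monotone submodular maximization under a knapsack constraint can be approximated within $1-1/e-\varepsilon$ in expectation with $O(n\log^2n)$ queries.*

## 3 Algorithms

Let $\gamma=10^{-10}$, $v_0=10^{-12}$ and $N=2/v_0$. Let $\varepsilon\le v_0/20$ be a positive absolute constant, fixed at the end of Section 6. Put $\omega=\varepsilon/(64N^2)$ and $\eta_1=\omega^{N+2}$. Let $D\ge1/\varepsilon$ be a fixed multiple of $N!$.

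The first algorithm is meant for optimal solutions with a valuable element $z$. After guessing $z$, it searches a tree of constant size for cheap substitutes of the other optimal elements.

**Algorithm 1: Proxy Search Algorithm, PSA$(z,c)$**

1. Run Theorem 1 for $f(\cdot\mid\{z\})$ with the constraint $c(T)\le1$, and record $T+z$.
2. For all $Z\in\{2^if_{\max}:0\le i\le\lceil\log_2n\rceil\}$, $\zeta\in\{\omega,\dots,\omega^{N+1}\}$ and $\pi\in\{1,1/D\}$:
   1. Start with $S_0=\{z\}$ and scan $V-z$ once. Add $u$ if $c(u)\le\zeta/4$ and $f(u\mid S_0)\ge8Zc(u)/\zeta$.
   2. Grow a tree of sequences $X$ of length at most $ND$, starting from the empty one. Let $R_X$ contain each entry of $X$ independently with probability $\pi$, and put $G_X(u)=E[f(u\mid S_0\cup R_X)]$. For each multiple $\ell\in[0,Z]$ of $\varepsilon Z/(2N)$, a child of $X$ appends a cheapest $u\ne z$ with $G_X(u)\ge\ell$, if one exists.
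   3. Record every feasible union of $S_0$ with a subset of a sequence in the tree.
3. Return the best recorded set.

The second algorithm is meant for optimal solutions whose elements all have small value. It divides marginal gains by a concave function of the cost,
$$\varphi(d)=d-d^2/4 .$$

**Algorithm 2: Sampling Greedy Algorithm, SGA$(I,c,\eta)$**

1. Set $S\gets I$, $\tau\gets4nf_{\max}$ and $d(u)=c(u)/(1+3\eta-c(I))$.
2. While $\tau>f_{\max}/10$, perform the following *step*:
   1. Set $\tau\gets(1-\gamma/n)\tau$.
   2. Examine a uniformly random element, and then the next element in a fixed cyclic order. Add an examined $u\notin S$ to $S$ if $c(u)\le2\gamma$, $c(S+u)\le1$ and $f(u\mid S)\ge\tau\varphi(d(u))$.
3. Return $S$.

**Algorithm 3: One-Guess Algorithm, OGA.** Return the best of the following sets.

1. All feasible sets with at most two elements.
2. PSA$(z,c)$ for all $z$ with $\Gamma(\{z\})<B$ and all $c\in\mathcal C(\{z\},\eta_1/3,\eta_1/3)$.
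3. SGA$(I,c,\eta)$ for all powers of two $\eta\in[\gamma/n,\gamma]$ and all $c\in\mathcal C(\emptyset,\eta,\gamma/n)$. Here $I$ ranges over $\emptyset$ and $\lceil10^6n\eta\ln n\rceil$ independent uniformly random singletons. Singletons with $c(I)>2\gamma$ are skipped.

## 4 Performance for Equal Means

In this section $a_u=1$ for all $u$, as in [13].

### 4.1 Analysis of Using Marginal Surrogate Costs

With Strategy II of [13], the GGA and the GGMA repeatedly add the feasible element that maximizes $f(u\mid S)/(\Gamma(S+u)-\Gamma(S))$. The GGA also tries the best singleton. The GGMA tries to augment each partial solution by one element.

**Theorem 2.** *Let $L\ge1$, $\alpha=1/(1+3L^2)$ and $\kappa=\sqrt{(1-\alpha)/\alpha}$. For every even integer $B\ge2L^2$, there is an instance with uniform weights and a linear objective on which both algorithms have ratio at most $3/L$.*

*Proof.* Take $B$ elements of value $1$ and constant weight $1$. Take $B$ further elements of value $L$ whose weights are uniform on $[0,2]$, so that $\nu_u=L^2$.

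While $S$ has variance zero, the two types have ratios $1$ and $L/(1+L)$. The greedy solution therefore contains only the first type, and both outputs have value at most $B+L$.

However, $B/2$ elements of the second type are feasible, since $B/2+L\sqrt{B/2}\le B$. Their value is $LB/2$. ∎

Thus, for small fixed $\alpha$, the $o(1)$ terms in [13] do not tend to zero as $n$ and $B$ grow.

### 4.2 Analysis of Using Tangent Costs

**Theorem 3.** *If all means are equal, then for every fixed $\varepsilon'>0$ the expected ratio $1-1/e-\varepsilon'$ is attainable with $O(n\log^3n)$ queries.*

*Proof.* For each $k=\lceil(1+\varepsilon'/2)^i\rceil\le\min(n,B)$, apply Theorem 1 with accuracy $\varepsilon'/2$ to the cost $c_x$ with $I=\emptyset$ and $x=B-k$. If $x=0$, use the cardinality bound $k$ on the elements with $\nu_u=0$ instead. All outputs are feasible by Lemma 1.

One of these values satisfies $|O|/(1+\varepsilon'/2)\le k\le|O|$. By submodularity, $O$ has a $k$-element subset $T$ with $f(T)\ge kf(O)/|O|$. Since $T$ is feasible, $\nu(T)\le x^2$. Hence $T$ satisfies the corresponding knapsack constraint. ∎

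## 5 Performance of Subquadratic Algorithms

**Theorem 4.** *Fix $\kappa>0$ and an integer $r\ge3$. Consider a randomized algorithm that always returns a feasible set and has expected ratio at least $1-1/e-1/(500r^2)$ on all instances. For infinitely many $n$, it makes $\Omega_r(n^{2-1/(r-1)})$ queries in the worst case.*

We first define the instance. Let $k=50r^2$ and $q=1-1/k$, and let $p$ be a large integer. The ground set consists of a set $Y$ of size $p^{r-1}$ and $M=p^{r-2}$ *pools* $P_1,\dots,P_M$ of size $p$. Thus $n=2p^{r-1}$.

**Weights.** Fix a rational $\vartheta$ with $r^{-1/2}<\vartheta<(r-1)^{-1/2}$. Let $\xi\in(0,1)$ be the minimum of $\vartheta r-\sqrt r$ and the numbers $\sqrt t-\vartheta t$ for $1\le t<r$. Fix a rational $\chi\in(0,\xi/(k+1)]$.

Elements of $Y$ have $a_u=1$ and $\nu_u=0$. Elements of $P_i$ have $a_u=1-\vartheta\chi^i$ and $\nu_u=\chi^{2i}$. The budget is $B=k-\chi^{M+1}$. These numbers have $O_r(M)$ bits.

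**Objective.** Choose a pool $P_\mu$, an $r$-set $A\subseteq P_\mu$ and a $(k-r)$-set $Y^*\subseteq Y$ uniformly at random. Let
$$\rho(x)=r-x\quad(x\le r-2),\qquad \rho(x)=2(2/3)^{x-r+2}\quad(x\ge r-2).$$
For $T\subseteq P_\mu$ with $i=|T\cap A|$ and $j=|T\setminus A|$, let
$$\rho_A(T)=\rho(i+j)\quad(i\le r-2),\qquad \rho_A(T)=(r-i)(2/3)^j\quad(i\ge r-3).$$
The two formulas agree where both apply. Put
$$g(T)=r-\max\{\rho(|T|),0.01\},\qquad g_A(T)=r-\max\{\rho_A(T),0.01\},$$
and define
$$R_0(S)=q^{|S\cap Y|+\sum_ig(S\cap P_i)},$$
$$R(S)=q^{|S\cap(Y\setminus Y^*)|+\sum_{i\ne\mu}g(S\cap P_i)}\Big(q^{g_A(S\cap P_\mu)}-\frac{|S\cap Y^*|}{k}\Big).$$

The objective is $f=1-\max\{R,0.02/k\}$. We compare it with $f_0=1-\max\{R_0,0.02/k\}$, which does not depend on the random choices. A single element of $Y^*$ looks ordinary unless it is queried together with the correct pool.

**Lemma 2.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$. For every fixed $S\subseteq V$,*
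$$Pr[f(S)\ne f_0(S)]=O_r\big(n^{-2+1/(r-1)}\big).$$

*Proof of Theorem 4.* We first identify infeasible sets.

* A set with more than $k$ elements has $\Gamma\ge(k+1)(1-\chi)\ge k>B$.
* A $k$-subset of $Y$ has $\Gamma=k>B$.
* Let $P_i$ be the first pool met by a $k$-set, and suppose it is met in $t<r$ elements. Then $\Gamma\ge k+\chi^i(\sqrt t-\vartheta t)-k\chi^{i+1}\ge k>B$.

Hence a feasible set either has at most $k-1$ elements, or has $k$ elements of which at least $r$ lie in one pool.

We always have $g(T)\le|T|$. Since $\rho(r)=8/9$ and $g\le r$, we also have $g(T)\le|T|-8/9$ for $|T|\ge r$. Using $-\ln q\le1/\sqrt{k(k-1)}\le1/(k-0.51)$, every feasible $S$ satisfies
$$R_0(S)\ge q^{k-8/9}\ge 1/e+0.13/k .$$

On the other hand, $\Gamma(A\cup Y^*)\le k-\xi\chi^M\le B$, and
$$R(A\cup Y^*)=q^{r-0.01}-\frac{k-r}k\le\frac{0.01}k+\frac{r^2}{2k^2}=\frac{0.02}k .$$
So the optimum is $1-0.02/k$.

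Suppose the algorithm makes at most $c_rn^{2-1/(r-1)}$ queries for a small enough $c_r>0$. Fix its random bits and answer its queries according to $f_0$. By Lemma 2, with probability at least $1-0.01/k$, the functions $f$ and $f_0$ agree on all queried sets and on the output.

Its expected value on the random instance is therefore at most $1-1/e-0.12/k$. This is less than $(1-1/e-0.1/k)(1-0.02/k)$, and $0.1/k=1/(500r^2)$. ∎

## 6 Performance of the PSA

Let $v=\max_{o\in O}f(o)$, attained at $z$, and let $O'=O-z$. This section assumes $v\ge v_0$. We may also assume $O'\ne\emptyset$, so that $\Gamma(\{z\})<B$.

Order $O$ starting with $z$, and let $w_o$ be the marginal value of $o\in O'$ in this order. Then $w_o\le v$ and $w(O')=1-v$. Submodularity gives $f(O\setminus A)\ge1-w(A)$ for all $A\subseteq O'$. Hence, for $S\ni z$,
$$1-f(S)\le w(A)+\sum_{o\in O'\setminus A}f(o\mid S).\tag{1}$$

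By Lemma 1, the OGA calls PSA$(z,c)$ for some $c$ with $c(O')\le1+\eta_1$. The task is to save this small excess cost.

### 6.1 Reduction to Few Elements

Suppose some $A\subseteq O'$ has $w(A)\le v/2$ and $c(O'\setminus A)\le1$. Then Line 1 of the PSA has expected value at least
$$v+(1-1/e)(1-3v/2)-\varepsilon\ge1-1/e+0.05v-\varepsilon\ge1-1/e .$$

Assume from now on that no such $A$ exists. Then $c(O')>1$, and every $A\subseteq O'$ with $c(A)\ge\eta_1$ has $w(A)>v_0/2$. So at most $N$ elements of $O'$ cost at least $\eta_1$. The others have total cost at most $3N\eta_1$, as one sees by bundling them into sets of cost in $[\eta_1,2\eta_1)$.

Sort the costs in $O'$ that are at least $\eta_1$, together with the number $0$. There are at most $N$ consecutive gaps. For one of the $N+1$ values of $\zeta$, no gap lies in $[\omega\zeta,\zeta)$. The numbers then form *clusters* of width at most $N\omega\zeta$, at mutual distance at least $\zeta$.

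Let $L\subseteq O'$ consist of the elements in clusters other than that of $0$. Then $c(O'\setminus L)\le4N^2\omega\zeta$, so $L\neq\emptyset$. Write $L=\{o_1,\dots,o_m\}$ in order of increasing cost, and put $W=w(L)$. Let the *rounded cost* $\bar c(o)\ge\zeta$ be the largest cost in the cluster of $o$.

Consider this $\zeta$ and the value $Z\in[1,2)$. The scan maintains $c(S_0-z)\le\zeta/8$. Indeed, one more addition keeps $S_0$ feasible, so $f(S_0)\le1$, and the density condition restores the bound. At the end of the scan,
$$\sum_{o\in O'\setminus L}f(o\mid S_0)\le\frac{16}\zeta\cdot4N^2\omega\zeta=\varepsilon.\tag{2}$$
In particular, $S_0$ has residual at most $W+\varepsilon$ by (1).

Since $\bar c(L)\le1+\eta_1+N^2\omega\zeta\le1+\zeta/2$, Lemma 1 gives
$$c(T)\le\bar c(L)-\zeta\quad\Longrightarrow\quad S_0\cup T\text{ is feasible}.\tag{3}$$

For every sequence $X$ of length less than $ND$ and every $o\in L$, some child appends an element $u$ with $c(u)\le c(o)$ and $G_X(u)\ge G_X(o)-\varepsilon/N$. We call $u$ a *proxy* of $o$.

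**Lemma 3.** *Let $y_o\in[0,2]$, $o\in L$, be multiples of $1/D$ with sum at most $m$. Take $y_oD$ copies of each $o$. Suppose the copies can be split into groups of size $D$ such that the largest rounded costs of the groups sum to at most $\bar c(L)-\zeta$. Then the PSA records a set with*
$$h\le\sum_{o\in L}w_oe^{-y_o}+3\varepsilon .$$

### 6.2 Analysis of the Proxies

**Theorem 5.** *If $v\ge v_0$, the OGA has expected ratio at least $1-1/e$.*

*Proof.* We continue in the setting above. Note that $v+W\le1$ and $W\le mv$. We use the inequality $\ln(1+1/x)>1/(x+1/2)$ for $x>0$.

**Case 1: $m=1$.** If $W\le1/3$, then $S_0$ has residual at most $1/3+\varepsilon$. Otherwise the feasible pair $\{z,o_1\}$ has value at least $v+W\ge2W>2/3$.

**Case 2: $m\ge2$ and $W\le(m-\frac12)v$.** Put $y_o=1-1/m$. Sort the copies by cost and cut them into $m-1$ consecutive groups. Group $i$ contains only copies of $o_1,\dots,o_{i+1}$, because $i\le(i+1)(1-1/m)$. The group costs therefore sum to at most $\bar c(L)-\bar c(o_1)$. Lemma 3 gives
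$$e(h-3\varepsilon)\le We^{1/m}\le W+(m-\tfrac12)(e^{1/m}-1)\,v ,$$
and the coefficient of $v$ is less than $1$.

In the remaining cases $W>(m-\frac12)v$. Hence $w(A)>(|A|-\frac12)v$ for every $A\subseteq L$.

**Case 3: $2\le m\le4$.** Use $\pi=1$. For $j=2,\dots,m$, append a proxy of the element of $\{o_1,\dots,o_j\}$ with the largest marginal value. The result is feasible by (3).

Let $h_j$ be the residual after this choice, and let $h_1\le W+\varepsilon$ be the residual of $S_0$. Inequalities (1) and (2) with $A=\{o_{j+1},\dots,o_m\}$ give
$$jh_j\le(j-1)h_{j-1}+(m-j)v+2j\varepsilon .$$
Up to an error of $2m\varepsilon$, the residual $h_m$ is thus at most $W/2$, $(W+v)/3$ and $(W+3v)/4$ for $m=2,3,4$, respectively. Each bound is at most $\frac{13}{36}(v+W)$, and $13/36<1/e$.

**Case 4: $m\ge5$ and $L$ is one cluster.** Use $\pi=1$. Append $m-1$ times a proxy of the element of $L$ with the largest marginal value. The result is feasible by (3). By (1) and (2),
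$$h-2m\varepsilon\le W\Big(1-\frac1m\Big)^{m-1}\le\frac m{m+1}\Big(1-\frac1m\Big)^{m-1}(v+W).$$
The logarithm of the last coefficient is less than $-\frac1{m+1/2}-1+\frac1{2m-1}<-1$.

**Case 5: $m\ge5$ and $L$ has several clusters.** Let the most expensive cluster have $q$ elements, and put $p=m-q$. Set $y_o=1-1/q$ on this cluster and $y_o=1+1/p$ elsewhere.

The expensive copies form $q-1$ groups. Each other element fills one group of its own, and the surplus copies form one further group. That group is at least $\zeta$ cheaper than the expensive cluster. Lemma 3 therefore gives
$$e(h-3\varepsilon)\le W+\big[q(e^{1/q}-1)-(p-\tfrac12)(1-e^{-1/p})\big]v .$$
The bracket decreases in both $p$ and $q$. For $q\ge2$ it is below $1.298-0.316<1$. For $q=1$ we have $p\ge4$, and it is below $1.719-0.774<1$.

Since $v\ge(v+W)/(N+1)$, every case gives $h\le\varrho+2N\varepsilon$. Here $\varrho<1/e$ comes from a finite list that depends only on $N$. We fix $\varepsilon$ so small that all these bounds are below $1/e$. ∎

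## 7 Performance of the SGA

This section assumes $f(o)<v_0$ for all $o\in O$. Let $c^*$ be given by Lemma 1 for $I=\emptyset$, $T=O$ and $\eta_0=\gamma/n$. Call $o\in O$ *small* if $c^*(o)\le\gamma$, and put
$$s=\sum_{o\text{ small}}c^*(o)^2,\qquad O^+=\{o\in O:f(o)\ge0.999\,c^*(o)\}.$$
All elements of $O^+$ are small, and $s\le2\gamma$.

### 7.1 Analysis of the Thresholds

Consider a call SGA$(I,c,\eta)$ in which $I\subseteq O^+$ and $c$ is within a factor $1+\eta$ of $c^*$. Put $O'=O\setminus I$. Then $c(O)\le1+3\eta$, so $d(O')\le1$. Also $d/c^*\in[1-4\gamma,1+4\gamma]$.

Let $t=d(S\setminus I)$. An element $u$ *fits* if $c(S+u)\le1$. Equivalently, $t+d(u)\le\beta$, where
$$\beta=\frac{1-c(I)}{1+3\eta-c(I)}\in[1-6\eta,1].$$

The run is *early* while $t\le\beta-2\gamma$. All small elements fit during this stage. Let $\tau^*$ be the threshold of the addition that ends it. In the first $n$ steps we have $\tau\ge2$, so $f(S)\le1$ forces $t\le2/3$. These steps are therefore early.

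Let $\lambda=1/(1-\gamma)$. After the first $n$ steps, and while $\tau\ge1/10$, every $o\in O'\setminus S$ satisfies
$$f(o\mid S)\le\varphi(d(o))\cdot\begin{cases}\tau&\text{if $o$ is not small,}\\ \lambda\tau&\text{if $o$ is small and fits,}\\ \lambda\tau^*&\text{if $o$ is small and does not fit.}\end{cases}\tag{4}$$
The first line follows from $f(o)<v_0$ and also holds in the first $n$ steps. The second holds because the cyclic scan rejected $o$ within the last $n$ steps. The third is the second line applied at the last early moment.

In particular, $h\le\lambda\tau$ in the early stage, as long as $\tau\ge1/10$.

Suppose the early stage ends, and let $\psi$ be positive and nondecreasing on $(0,1]$. Suppose also that every early addition, made at residual $h'$, has $\lambda\tau\ge\psi(h')$. An addition of cost $d\le3\gamma$ then gains at least $(1-\gamma)^2\psi(h')d$. The early additions cost more than $1-8\gamma$ in total. So every later residual $h$ satisfies
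$$\int_h^1\frac{dy}{\psi(y)}\ge1-10\gamma.\tag{5}$$

### 7.2 Analysis of the Random Examinations

In this subsection assume $c^*(O^+)\ge3/4$. Let $\theta$ be the largest number for which
$$G=\{o\in O^+:c^*(o)\ge\theta\}$$
has $c^*(G)\ge1/4$. By the definition of $s$ and the Cauchy–Schwarz inequality,
$$\theta\le4s,\qquad|G|\ge\frac1{16s},\qquad s\ge\frac1{2n}.\tag{6}$$
Put $\theta'=(1+4\gamma)\theta\le2\gamma$. The elements of $O$ with $d(o)>\theta'$ have $c^*(o)>\theta$. Their total $d$-cost is therefore at most $0.51$.

For the analysis, we stop the run at the first of the following events:

* **(a)** an addition makes $t>\beta-\theta'$;
* **(b)** a step ends after the early stage with $\tau\le0.9\tau^*$;
* **(c)** a step ends with $\tau\le1/9$.

Until then $\tau\ge1/10$, and after the early stage $\tau\ge0.89\tau^*$.

Let $s'$ be the sum of $d(o)^2$ over the small $o\in O'$. Let $U(t)$ be the total $d$-cost of the small $o\in O'$ with $d(o)>\beta-t$. Put $J=0$ in the early stage and $J=0.12\,\tau^*U(t)$ afterwards. Define the *gap*
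$$\Delta=\big(h-(1-s'/4)\tau-J\big)_+ .$$
We have $h\le\sum_{o\in O'}f(o\mid S)$ and $\sum_{o\in O'}\varphi(d(o))\le1-s'/4$. With the first and third lines of (4), this gives
$$\Delta\le\sum_{\substack{o\in O'\setminus S\\ o\text{ small and fits}}}\big(f(o\mid S)-\tau\varphi(d(o))\big)_+ .\tag{7}$$

So when the gap is positive, a random examination has a chance to gain more than the threshold requires. The next lemma shows that this extra gain pays for the gap.

For an addition of cost $d$ and gain $m$, put $x=m-\tau(1-e^{-d})\ge0$. Let $P=e\sum d\,\Delta$. Sums run over the additions up to the stop, and the state variables are evaluated just before each addition.

**Lemma 4.** $E[P]\le\frac12E[\sum x]$.

**Theorem 6.** *If $f(o)<v_0$ for all $o\in O$, the OGA has expected ratio at least $1-1/e$.*

*Proof.* **Case 1: $c^*(O^+)<3/4$.** Use $I=\emptyset$ and any $\eta$, and let $C=d(O^+)<0.76$. If $\tau$ drops to $1/9$ in the early stage, then $h\le\lambda/9<1/e$. So assume that the early stage ends before this happens.

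By (4) and the definition of $O^+$, early states have $h\le\lambda\tau C+0.9991(1-C)$ after the first $n$ steps. Together with $h\le\lambda\tau$, this shows that $\lambda\tau\ge h+9\cdot10^{-5}$ whenever $h\ge0.9995$. The same holds in the first $n$ steps, where $\tau\ge2$.

Apply (5) with $\psi(y)=y+9\cdot10^{-5}\cdot\mathbf 1[y\ge0.9995]$. It gives $\ln(1/h)-4\cdot10^{-8}\ge1-10\gamma$, and so $h<1/e$.

**Case 2: $c^*(O^+)\ge3/4$.** Take the power of two $\eta\in(s/4000,s/2000]$. By (6), it lies in $[\gamma/n,\gamma]$, and some sampled singleton is $I=\{z\}\subseteq G$ with probability at least $1-n^{-15}$. Condition on this and put $h_0=1-f(z)$.

An addition changes $e^th$ by exactly
$$(e^{t+d}-e^t)(h-\tau)-e^{t+d}x ,$$
and $h-\tau\le\Delta+J-s'\tau/4$. The function $U$ is nondecreasing and $\int_0^\beta U=s'$. If the early stage has ended at the stop, it follows that
$$\sum(e^{t+d}-e^t)\Big(J-\frac{s'\tau}4\Big)\le\Big(0.12e-\frac{e^{\beta-2\gamma}-1}4\Big)\tau^*s'\le-\frac{s'}{100}.$$
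Otherwise this sum is at most $0$. Let $\sigma=s'/100$ in the first situation and $\sigma=0$ in the second. At the stop we obtain
$$Q:=h_0+P-\sigma-e^th\ \ge\ \sum x\ \ge\ 0 .$$

We claim that every outcome satisfies
$$e^{\beta-\theta'}h\ \le\ h_0-\frac{s'}{100}+P-\frac Q2\ =\ e^th+\frac Q2+\sigma-\frac{s'}{100}.\tag{8}$$

* Under (a), we have $\sigma=s'/100$ and $t>\beta-\theta'$, so (8) holds.
* Under (b) without (a), we have $U(t)\le0.51$. Then (4) gives $h\le\lambda(0.9+0.051)\tau^*\le0.96\tau^*$. Applying (5) with $\psi(y)=\max\{y,h/0.96\}$ gives $0.04+\ln(0.96/h)\ge1-10\gamma$. Hence $eh\le0.9993$ and $Q\ge5\cdot10^{-4}$. Since $(e^{\beta-\theta'}-e^t)h\le6\gamma$, (8) follows.
* Under (c) alone, (4) gives $h\le0.13$, so the left side of (8) is below $0.36$. The right side is at least $h_0/2-s'/100>0.49$.

By Lemma 4, $E[P-Q/2]\le0$. Taking expectations in (8) yields
$$E[h]\le\exp\big(-1+6\eta+\theta'-f(z)-s'/100\big).$$
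We have $f(z)\ge0.999c^*(z)$, $\theta\le c^*(z)\le\gamma$ and $s'\ge0.99(s-c^*(z)^2)$. By (6), the exponent is therefore at most
$$-1+0.003s+(0.001+5\gamma)\theta-0.0099s\le-1-0.002s\le-1-\frac{0.001}n .$$

The rest of the run cannot decrease the value. The expected value of the OGA is thus at least $(1-n^{-15})(1-e^{-1-0.001/n})\ge1-1/e$. ∎

## 8 Performance of the OGA

**Theorem 7.** *For arbitrary positive means, arbitrary variances and any $\kappa\ge0$, the OGA makes $O(n^2\log^4n)$ queries. It always returns a set $S$ with $\Gamma(S)\le B$, and*
$$E[f(S)]\ge(1-1/e)\max\{f(T):\Gamma(T)\le B\}.$$

*Proof.* Feasibility follows from Lemma 1 and the explicit checks. The ratio follows from Theorems 5 and 6.

The sets with at most two elements take $O(n^2)$ queries. There are $O(n)$ calls of the PSA. Each tree has constant size and depth, so every $G_X(u)$ is computed exactly with $O(1)$ queries. One call therefore takes $O(n\log^2n)$ queries.

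For each of the $O(\log n)$ values of $\eta$, there are $O(\eta^{-1}\log n)$ cost functions and $O(n\eta\log n)$ guesses. This gives $O(n\log^3n)$ calls of the SGA, each with $O(n\log n)$ queries. ∎

## 9 Conclusion

Under the mean–deviation surrogate with variable means and uncertainties, the query exponent of the optimal ratio $1-1/e$ is exactly $2$. The same holds for the exact chance constraint with independent normal weights and $\alpha<1/2$. If a fixed loss $\varepsilon$ is allowed, the exponent is $1$ for equal means or zero variances, but it tends to $2$ in general as $\varepsilon\to0$.

We report no experiments, because the constants make the OGA impractical. It remains to find a practical algorithm with the same guarantee. It is also open whether the lower bound persists when all numbers have $O(\log n)$ bits.

## A Proofs

### A.1 Proof of Lemma 1

Let $x^*=\sqrt{y^2+\nu(T)}-y$. Expanding the definitions gives
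$$b_x\,(c_x(T)-1)=\Gamma(I\cup T)-B+\frac{(x-x^*)^2}{2(y+x)} .$$
Since $b_x\ge b/2>0$, Part 1 follows.

If $I\cup T$ is feasible, then $x^*\le b$. Take $x=\max\{x^*,\eta_0b\}$ and $c^*=c_x$. The last fraction is at most $\eta_0b/2\le\eta_0b_x$, so $c^*(T)\le1+\eta_0$.

The grid contains a point $x'\in[x,(1+\eta)x]$. Passing from $x$ to $x'$ divides $a_u+\nu_u/(2(y+x))$ by a factor in $[1,1+\eta]$. The derivative of $b_x$ lies in $[-1/2,0]$, so $0\le b_x-b_{x'}\le\eta b/2\le\eta b_{x'}$. Hence $c_{x'}/c_x\in[1/(1+\eta),1+\eta]$. ∎

### A.2 Proof of Lemma 2

The function $\rho$ is convex and nonincreasing. Both formulas for $\rho_A$ are nonincreasing in $i$ and $j$, and all their second differences are nonnegative. A second difference involves at most three consecutive values of $i$, and these lie in the range of one formula. Thus $g$ and $g_A$ are monotone and submodular.

It follows that every factor of $R$ is nonincreasing and supermodular. The last factor is nonnegative, since $q^{g_A}\ge q^r\ge(k-r)/k$. Products of nonnegative, nonincreasing supermodular functions have the same three properties, and so do their maxima with a constant. Hence $f$ is monotone and submodular. Also $R(\emptyset)=1$.

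We have $g_A\ge g$, and $q^g-y/k\le q^g(1-y/k)\le q^{g+y}$ for integers $y\ge0$. Therefore $R\le R_0$. If $R_0(S)\le0.02/k$, this gives $f(S)=f_0(S)$.

Otherwise, let $K=k\ln(50k)$. The set $S$ has at most $K$ elements in $Y$. It also meets at most $K$ pools, since $g\ge1$ on nonempty sets. Note that $g_A(T)=g(T)$ for $|T|\ge r+12$, because $\rho(r+12)<0.01$. So $f(S)\ne f_0(S)$ requires one of three events.

1. $|S\cap Y^*|\ge2$. This has probability at most $(Kk/|Y|)^2$.
2. $S$ meets both $Y^*$ and $P_\mu$. This has probability at most $(Kk/|Y|)(K/M)$.
3. $|S\cap P_\mu|<r+12$ and $|S\cap A|\ge r-1$. This has probability at most $(K/M)\,(r(r+12)/p)^{r-1}$.

Each bound is $O_r(p^{-(2r-3)})=O_r(n^{-2+1/(r-1)})$. ∎

### A.3 Proof of Lemma 3

Use $\pi=1/D$ and follow a path in the tree for $2D$ rounds. Element $o$ is *active* in the last $y_oD$ rounds. In each round, append one proxy of every active element. The path has length at most $ND$.

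Let $h_i=1-E[f(S_0\cup R_X)]$ after round $i$, and let $A_i\subseteq L$ be the set of elements inactive in that round. Appending $u$ gains $\pi G_X(u)$, and the values $G_X(o)$ only decrease along the path. By (1) and (2),
$$h_{i-1}-h_i\ge\pi\,(h_i-w(A_i)-2\varepsilon).$$

Let $n_o(i)$ be the number of rounds up to $i$ in which $o$ was active. It is zero for $o\in A_i$. Induction from $h_0\le W+\varepsilon$ gives
$$h_i\le2\varepsilon+\sum_{o\in L}w_o(1+\pi)^{-n_o(i)} .$$
Since $(1+1/D)^{-yD}\le e^{-y}+1/D$ for $y\in[0,2]$, the final residual is at most $\sum_ow_oe^{-y_o}+3\varepsilon$.

Distribute the proxies into the groups of the copies they represent. Fix a set $T$ and one group. Adding each entry of the group independently with probability $1/D$ has expected value at most $f(T)+\frac1D\sum_uf(u\mid T)$. This is the expected value of adding one uniformly random entry.

Making this replacement group by group shows that some choice of one entry per group is at least as good as $R_X$. Together with $S_0$, that choice is feasible by (3), so the PSA records it. ∎

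### A.4 Proof of Lemma 4

Consider an addition of cost $d$ and gain $m$, and put $x'=m-\tau\varphi(d)\ge0$. Since $1-e^{-d}\le d-d^2/3$ and $\tau\ge1/10$,
$$x\ge x'+d^2/120,\qquad m\ge d/20 .$$

The quantity $J$ never decreases, so the addition lowers the gap from $\Delta$ to some $\Delta'\le(\Delta-m)_+$. We claim that
$$e\,d\,\Delta\le d^2/240+450(\Delta^2-\Delta'^2).$$
If $\Delta\le m$, then $\Delta'=0$, and the claim follows from the arithmetic–geometric mean inequality and $60e^2<450$. If $\Delta>m$, it follows from $\Delta^2-\Delta'^2\ge\Delta m\ge\Delta d/20$.

The gap starts at zero and can only grow when $\tau$ is lowered. Let $\Delta_i$ be its value just after the lowering in step $i$. If $\Delta_i>0$, the old threshold was at most $2$. So the lowering increased $\Delta^2$ by at most $4\gamma\Delta_i/n$. Summing up to the stop gives
$$P\le\sum\frac{d^2}{240}+\frac{1800\gamma}n\sum_i\Delta_i .$$

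Both $\Delta_i$ and the event that step $i$ starts before the stop are determined before its random element is drawn. By (7), the conditional expected contribution of that element to $\sum x'$ is at least $\Delta_i/n$. Hence $E[\sum_i\Delta_i]/n\le E[\sum x']$. As $1800\gamma\le1/2$, we obtain
$$E[P]\le\tfrac12E\Big[\sum\big(x'+d^2/120\big)\Big]\le\tfrac12E\Big[\sum x\Big].\qquad∎$$
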